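\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RB}{\mathbb{R}}
\DeclareMathOperator{\en}{en}
\DeclareMathOperator{\wn}{wn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\title{On global convergence in normalised residual networks:\\
a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of MacDonald, Valmadre, Saratchandran and Lucey (NeurIPS 2023) asserts that gradient descent trains normalised residual networks on linearly independent data to a global minimum from every initialisation. We cannot give a simpler proof of that statement, because it is false. We exhibit a three-parameter network on which gradient descent fails from an open orthant of initialisations at every learning rate, for both the cross-entropy and square costs. We then prove a corrected theorem by a short argument. If normalisation is moved from the first layer to the inputs of the residual branches, and the cost and nonlinearities have Lipschitz derivatives, then a single learning rate succeeds from every initialisation, even when the optimum lies at infinity. If the learning rate is instead chosen by backtracking, removing the normalisation of the first layer is the only change needed.
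\end{abstract}

\section{Introduction}

Convergence proofs for deep networks usually confine the parameters to a ball about their initial values. They therefore say little about costs such as cross-entropy, whose infimum is approached only at infinity. MacDonald, Valmadre, Saratchandran and Lucey \cite{mvsl} proposed a way past this restriction: control curvature globally by normalising the weights, and keep the layer Jacobians of full rank by skip connections. Their main result \cite[Theorem 5.1]{mvsl} is that, for the resulting networks, one learning rate leads from every initialisation to a global minimum.

An attempt to simplify the proof of this result meets two obstacles:
\begin{enumerate}
\item \emph{The published proof loses a square.} It uses a smallest singular value where the square of that value is required. Once the square is restored, the series whose divergence is needed converges.
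\item \emph{The conclusion itself fails.} Normalising every layer confines the effective weights to a bounded set, and gradient descent can be trapped near a suboptimal point of its boundary.
\end{enumerate}
This article therefore does not prove the theorem as published. It does the following instead:
\begin{enumerate}
\item We disprove the theorem by inspecting the signs of three partial derivatives (Theorem \ref{thm:counter}).
\item We prove its full conclusion under corrected hypotheses (Theorem \ref{thm:main}). The proof uses one telescoping sum twice. It needs no Polyak-\L{}ojasiewicz (P\L) inequality, no estimate of the speed at which the parameters escape, and no comparison with a differential equation.
\item We show how much of the original generality can be kept. With backtracking, all the residual blocks and costs of \cite{mvsl} are allowed (Theorem \ref{thm:armijo}). For the unmodified architecture, we prove a dichotomy (Proposition \ref{prop:dichotomy}).
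\end{enumerate}
No result of \cite{mvsl} is used in our proofs.

\section{Background}

We first fix notation and collect the standard estimates that we need. Vectors and matrices carry the Euclidean (Frobenius) inner product and norm. Derivatives carry the operator norm, which for weight matrices is written $\|\cdot\|_2$.

\subsection{Smoothness and convexity}

If a map $H$ between Euclidean spaces has a $K$-Lipschitz derivative, then integration along a segment gives
\begin{equation}\label{eq:taylor}
\|H(x+h)-H(x)-DH(x)h\|\leq\tfrac{K}{2}\|h\|^2.
\end{equation}
If a real-valued function $\gamma$ is differentiable and convex, then for all $Z$ and $U$,
\begin{equation}\label{eq:convex}
\gamma(Z)-\gamma(U)\leq\langle\nabla\gamma(Z),Z-U\rangle.
\end{equation}

\subsection{Application to model optimisation}

Throughout, $X\in\RB^{d_0\times N}$ is a data matrix with linearly independent columns, so that its smallest singular value $\sigma(X)$ is positive. As in \cite{mvsl}, a \emph{cost} $c(z,y)$ is non-negative, and is convex and continuously differentiable in $z$. Given labels $y_1,\dots,y_N$, it defines the convex function $\gamma(Z):=\frac1N\sum_i c(z_i,y_i)$ of a matrix $Z\in\RB^{d_L\times N}$ with columns $z_i$.

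A model is described by its parameter-function map $F:\RB^p\to\RB^{d_L\times N}$, which returns its outputs on $X$. We write
\[
\ell:=\gamma\circ F,\qquad G:=(\nabla\gamma)\circ F,\qquad\text{so that}\qquad\nabla\ell=DF^TG.
\]
Gradient descent is the iteration $\theta_{t+1}=\theta_t-\eta_t\nabla\ell_t$, where a subscript $t$ on a function denotes its value at $\theta_t$. The following standard lemma says that a step is safe whenever $G$ is not too large at its starting point.

\begin{lemma}\label{lem:descent}
Let $\beta,K>0$. Suppose that $\nabla\gamma$ is $\beta$-Lipschitz, and that $DF$ is $K$-Lipschitz and bounded by $K$. Then $\|G\|^2\leq2\beta\ell$ everywhere. Moreover, if $\eta>0$ and $\eta\,(K\|G(\theta)\|+\beta K^2)\leq1$, then
\begin{equation}\label{eq:descent}
\ell\big(\theta-\eta\nabla\ell(\theta)\big)\leq\ell(\theta)-\tfrac{\eta}{2}\|\nabla\ell(\theta)\|^2.
\end{equation}
\end{lemma}

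\section{Related works}

The architecture, and the idea of obtaining smoothness from normalisation and regularity from skip connections, are due to \cite{mvsl}, which builds on the framework of \cite{terjek}. Our Propositions \ref{prop:smooth}(1) and \ref{prop:regular} are direct derivations of estimates of the kind found there. The use of independent data and non-increasing widths to exclude suboptimal critical points goes back to \cite{gori}; see also \cite{nguyenhein}. It is known that gradient descent can still be trapped by local minima at infinity when there are no finite ones \cite{josz}, and our counterexample is an instance of this. We know of no earlier correction or alternative proof of the theorem of \cite{mvsl}.

Fixed-width deep networks are shown in \cite{chatterji} to reach zero logistic loss when the initial loss is small. The recent work \cite{wang} treats general architectures, including pre-normalised ones, with the square cost, and obtains convergence to a region of small gradient from almost every initialisation.

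In method, the closest work to our main theorem is that of Cai, Wu, Mei, Lindsey and Bartlett \cite{cai}, which extends \cite{wu}. They study the logistic cost for Lipschitz, smooth models that satisfy Euler's identity up to a bounded error. For two-layer networks on separable data, they show that a possibly non-monotone phase is followed by a monotone one. We borrow both this \emph{near-homogeneity} condition and the two-phase structure. Telescoping a squared distance against an arbitrary comparator is classical in convex optimisation, and is applied to networks in \cite{ji}. What we add is that near-homogeneity \emph{in the first layer alone} holds for deep pre-normalised residual networks, and that together with regularity it handles every smooth convex cost.

The backtracking rule is Armijo's \cite{armijo}. Our analysis of it combines the path-length argument of \L{}ojasiewicz, in the discrete form of \cite{absil}, with Cerami's device of weighting the gradient by $1+\|\theta\|$ \cite{cerami}.

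\section{Formal framework}

Examples are collected in Appendix \ref{app:examples}, and complete proofs in Appendix \ref{app:proofs}.

Fix $\epsilon>0$, and for a vector $v$ put $\nu(v):=v/\sqrt{\epsilon+\|v\|^2}$. \emph{Weight normalisation} $\wn$ applies $\nu$ to each row of a matrix, and \emph{entry normalisation} $\en$ applies it to each entry. On scalars, $\en$ is an odd bijection $\RB\to(-1,1)$ with $\en'>0$.

\begin{definition}\label{def:net}
A \textbf{residual network} has parameters $\theta=(W,\theta_2,\dots,\theta_L)$, widths $d_1\geq\dots\geq d_L$, and parameter-function map $F(\theta):=Z_L$, where
\[
Z_l=I_lZ_{l-1}+g_l(\theta_l,Z_{l-1})\in\RB^{d_l\times N},\qquad 2\leq l\leq L.
\]
Each $I_l$ is a linear map whose singular values all equal $1$. Each branch $g_l$ is a composite of
\begin{itemize}
\item one or more layers $Z\mapsto P(w)Z$, where $P$ is a constant multiple of $\en$ or $\wn$, and $\|P(w)\|_2\leq\kappa$ for all $w$ and a fixed $\kappa<1$;
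\item any number of entrywise, continuously differentiable nonlinearities $\phi$ with $|\phi'|\leq1$.
\end{itemize}
The first layer is either \textbf{normalised}, $Z_1=\en(W)X$, or \textbf{free}, $Z_1=WX$.
\end{definition}

With a normalised first layer, these are the \emph{normalised residual networks} of \cite[Section 5]{mvsl}. We will refer to two further conditions.
\begin{description}
\item[(S)] \emph{Smoothness.} The gradient $\nabla\gamma$ and the derivative of every nonlinearity are Lipschitz.
\item[(P)] \emph{Pre-normalisation.} The first operation in each branch is a nonlinearity $n$ for which $n(s)$ and $s\,n'(s)$ are bounded.
\end{description}
The square and cross-entropy costs have Lipschitz gradients. In (P) one may take $n=\tanh$, or $n=\en$ with $\epsilon=1$.

\subsection{Smoothness}

Call a differentiable map between Euclidean spaces \textbf{tame} if its derivative is bounded and Lipschitz. Normalising the first layer makes $F$ tame, but also makes it bounded. Pre-normalisation gives tameness while leaving $F$ nearly linear in $W$.

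\begin{proposition}\label{prop:smooth}
Consider a residual network satisfying {\rm(S)}.
\begin{enumerate}
\item If the first layer is normalised, then $F$ is bounded and tame.
\item If the first layer is free and {\rm(P)} holds, then $F$ is tame and $E(\theta):=D_WF(\theta)W-F(\theta)$ is bounded.
\end{enumerate}
\end{proposition}

\subsection{Regularity}

The skip connections carry a fixed fraction of the output gradient back to the first layer.

\begin{proposition}\label{prop:regular}
Put $\sigma_0:=(1-\kappa)^{L-1}\sigma(X)$. Every residual network satisfies
\[
\|\nabla_W\ell(\theta)\|\geq\sigma_0\,\omega(W)\,\|G(\theta)\|,
\]
where $\omega(W)=1$ for a free first layer and $\omega(W)=\min_{i,j}\en'(W_{ij})$ for a normalised one.
\end{proposition}

\section{Main theorem}

Since minima at infinity are allowed, the weakest meaning of convergence to a global minimum is $\ell_t\to\inf\ell$. In this form, \cite[Theorem 5.1]{mvsl} reads as follows.

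\begin{claim}\label{claim}
For every residual network with a normalised first layer and every cost, there is a constant learning rate for which $\ell_t\to\inf\ell$ from every initialisation.
\end{claim}

\begin{theorem}\label{thm:counter}
Claim \ref{claim} is false, even under {\rm(S)} and {\rm(P)}. Take the network of Example \ref{ex:trap}, with either the binary cross-entropy cost or the square cost with a suitable label. There is an open orthant $Q\subset\RB^3$ such that $\inf_Q\ell>\inf\ell$, and gradient descent started in $Q$ remains in $Q$ for every sequence of positive learning rates. For the square cost, $\inf\ell=0$ is attained.
\end{theorem}

The gap in the published proof lies in its treatment of unbounded trajectories. That proof needs $\sum_t\mu_t=\infty$, where $\mu_t$ is a P\L{} constant at step $t$. It bounds $\omega(W_t)$ below by a multiple of $t^{-3/4}$, and takes $\mu_t$ proportional to $\omega(W_t)$. However, a P\L{} inequality concerns $\|\nabla\ell\|^2$, and the constant supplied by \cite[Theorem 2.4]{mvsl} involves $\omega(W_t)^2$. The resulting lower bound, of order $t^{-3/2}$, is summable.

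Freeing the first layer removes the factor $\omega$, and restores the conclusion in full.

\begin{theorem}\label{thm:main}
Consider a residual network with a free first layer, satisfying {\rm(S)} and {\rm(P)}. There is $\eta_0>0$ such that, for every constant learning rate $\eta\in(0,\eta_0]$ and \textbf{every} initialisation,
\[
\lim_{t\to\infty}\ell_t=\inf\ell=\inf\gamma.
\]
\end{theorem}

\begin{proof}[Idea of proof]
Fix any output matrix $U$. Since $D_WF\,W$ differs from $F$ by a bounded amount, convexity shows that each step decreases $\|W\|^2/2\eta$ by at least $\ell_t-\gamma(U)$, up to errors of order $\|G_t\|$ and $\eta\|G_t\|^2$. The total decrease is at most $\|W_0\|^2/2\eta$. With $U=0$, this forces the trajectory into a sublevel set that does not depend on the initialisation. There the loss is monotone and $\nabla\ell_t\to0$, so regularity gives $G_t\to0$. The errors then vanish, leaving $\lim_t\ell_t\leq\gamma(U)$ for every $U$.
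\end{proof}

Theorem \ref{thm:main} becomes false if the first layer is normalised (Theorem \ref{thm:counter}), if (S) is deleted (Example \ref{ex:S}), or if (P) is deleted (Example \ref{ex:P}). The last two conditions are needed only because the learning rate is constant.

\begin{theorem}\label{thm:armijo}
Consider any residual network with a free first layer, and any cost. Let $\eta_t$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ for which \eqref{eq:descent} holds at $\theta_t$. Then $\ell_t\to\inf\ell=\inf\gamma$ from every initialisation.
\end{theorem}

For the original architecture, the bounded case of the argument in \cite{mvsl} survives in the following form, which needs no P\L{} assumption on the cost.

\begin{proposition}\label{prop:dichotomy}
Consider a residual network with a normalised first layer, satisfying {\rm(S)}. There is $\eta_0>0$ such that, for every constant learning rate $\eta\in(0,\eta_0]$ and every initialisation, $\ell_t\to\inf\ell=\inf\gamma$ or $\|W_t\|\to\infty$.
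\end{proposition}

\section{Practical implications}

Consider cross-entropy with one-hot labels. A network with a normalised first layer has bounded outputs, so its loss is bounded away from zero. In the setting of Theorem \ref{thm:main}, by contrast, $\ell_t\to0$. Since $\ell$ is continuous and positive, this forces $\|\theta_t\|\to\infty$. The corrected theorem thus gives what \cite{mvsl} sought: networks of arbitrary depth, with all layers trained, that reach a global optimum at infinity from any starting point.

The failure in Theorem \ref{thm:counter} is not avoided by random initialisation. With independent centred Gaussian parameters, the orthant $Q$ has probability $1/8$. Nor is it avoided by a schedule or a line search, since the learning rates in that theorem are arbitrary.

\section{Discussion}

Our positive results share the main limitations of \cite{mvsl}. Linear independence requires $N\leq d_0$, only the first layer contributes to the regularity bound, and $\eta_0$ is a worst-case constant. We have also left two questions open. First, Example \ref{ex:S} concerns only the cost, and we do not know whether Theorem \ref{thm:main} needs the nonlinearities to have Lipschitz derivatives. Second, we have not characterised the networks with a normalised first layer for which the conclusion of Claim \ref{claim} does hold.

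\section{Conclusion}

The global convergence theorem of \cite{mvsl} is false as stated. For smooth costs and nonlinearities, its conclusion holds once normalisation is moved from the first layer to the inputs of the branches, and it then follows from convexity and a telescoping sum.

\appendix

\section{Examples}\label{app:examples}

In all three examples, $N=d_0=1$ and $X=1$.

\begin{ex}[A trap at infinity]\label{ex:trap}
Take $L=2$, all widths equal to $1$, $I_2=1$, and a normalised first layer with parameter $w$. Let $\phi(s):=\log\big((1+e^s)/2\big)$, so that $\phi(0)=0$, $0<\phi'<1$, and $\phi'$ is Lipschitz. The branch applies $\tanh$, multiplies by $\frac12\en(b)$, applies $\phi$, and multiplies by $\frac12\en(a)$. Thus
\begin{equation}\label{eq:trap}
F(w,a,b)=u+\tfrac12\en(a)\,\phi(s),\qquad u:=\en(w),\quad s:=\tfrac12\en(b)\tanh u.
\end{equation}
This is a normalised residual network in the sense of \cite{mvsl}, with $\kappa=\frac12$. It satisfies (P), and it satisfies (S) for the square and cross-entropy costs.
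\end{ex}

\begin{ex}[Failure without (S)]\label{ex:S}
Take $L=1$, $F(w)=w$ and $\gamma(z)=|z|^q$, where $q>1$ and $q\neq2$. For any $\eta>0$, choose $w>0$ with $\eta qw^{q-2}=2$. Gradient descent then alternates between $w$ and $-w$. The case $q=4$ shows that a locally Lipschitz gradient is not enough.
\end{ex}

\begin{ex}[Failure without (P)]\label{ex:P}
Let $\phi(s):=\frac12(|s|-\sin|s|)$. This function is even, and $\phi'(s)=\frac12\sign(s)(1-\cos s)$ is Lipschitz and bounded by $1$ in absolute value. Take a free first layer, $d_1=2$, $d_2=1$, $\gamma(z)=z^2$ and
\[
F(w_1,w_2,a_1,a_2)=w_1+\tfrac12\en(a_1)\phi(w_1)+\tfrac12\en(a_2)\phi(w_2).
\]
Here $\kappa=1/\sqrt2$, condition (S) holds, and $\inf\ell=0$.

For each positive integer $k$, gradient descent preserves the hyperplane $w_2=2\pi k$, because $\phi'(2\pi k)=0$. On this hyperplane $F$ is an odd function of $\xi:=(w_1,a_1,a_2)$, and $|F|\leq\frac32\|\xi\|+\frac12\pi k$. For any $\eta\in(0,\frac49)$, the function $\|\xi\|^2/\eta-\ell(\xi)$ therefore tends to infinity with $\|\xi\|$. It is negative at $(0,0,1)$ once $k$ is large. At its minimiser $\xi_*$ we then have $\ell(\xi_*)>0$ and $\eta\nabla_\xi\ell(\xi_*)=2\xi_*$. Since $\ell$ is even in $\xi$, gradient descent alternates between $\xi_*$ and $-\xi_*$ at constant positive loss.
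\end{ex}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
By \eqref{eq:taylor}, $0\leq\gamma(F-G/\beta)\leq\ell-\|G\|^2/(2\beta)$, which is the first assertion. Next put $\Delta:=F(\theta+h)-F(\theta)$. Then $\|\Delta\|\leq K\|h\|$ and $\|\Delta-DF(\theta)h\|\leq\frac K2\|h\|^2$, so
\[
\ell(\theta+h)-\ell(\theta)\leq\langle G(\theta),\Delta\rangle+\tfrac\beta2\|\Delta\|^2
\leq\langle\nabla\ell(\theta),h\rangle+\tfrac12\big(K\|G(\theta)\|+\beta K^2\big)\|h\|^2.
\]
Take $h=-\eta\nabla\ell(\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
By the chain and product rules, sums and composites of tame maps are tame, and products of bounded tame maps are bounded and tame. Linear maps are tame, and by (S) so are the nonlinearities. With $\rho(v):=(\epsilon+\|v\|^2)^{-1/2}$, one has
\[
D\nu=\rho\,(\mathrm{Id}-\nu\nu^T),\qquad\nabla\rho=-\rho^2\nu.
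\]
The maps $\nu$ and $\rho$ are bounded, and these formulae show first that they are Lipschitz and then that $\nu$ is tame. Hence each $P$ is bounded and tame. It follows that every operation in a branch takes a bounded tame function of $\theta$ to another such function.

(1) Here $Z_1$ is bounded and tame, so by induction every $Z_l$ is.

(2) Here $Z_1$ is linear in $\theta$, hence tame. If $Z_{l-1}$ is tame, then $n(Z_{l-1})$ is bounded and tame. So too, therefore, is $g_l(\theta_l,Z_{l-1})$, and $Z_l$ is tame.

Now put $E_l:=(D_WZ_l)W-Z_l$, and let $Jg_l$ denote the derivative of $g_l$ with respect to its input. Then $E_1=0$, and the chain rule gives
\[
E_l=(I_l+Jg_l)E_{l-1}+(Jg_l)Z_{l-1}-g_l,
\]
with $g_l$ and $Jg_l$ evaluated at $(\theta_l,Z_{l-1})$. Every operation in a branch is $1$-Lipschitz in its input. Hence $\|I_l+Jg_l\|\leq2$ and $\|(Jg_l)Z_{l-1}\|\leq\|n'(Z_{l-1})\odot Z_{l-1}\|$, where $\odot$ is the entrywise product. The last quantity is bounded by (P), and we have seen that $g_l$ is bounded. By induction, $E=E_L$ is bounded.
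\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Put $J_l:=I_l+Jg_l$. Since $d_l\leq d_{l-1}$, the map $I_l^T$ is an isometry. As $\|Jg_l\|\leq\kappa$, we get $\|J_l^TV\|\geq(1-\kappa)\|V\|$ for all $V$. Independence of the columns of $X$ gives $\|VX^T\|\geq\sigma(X)\|V\|$. The matrix $(J_2^T\cdots J_L^TG)X^T$ therefore has norm at least $\sigma_0\|G\|$. For a free first layer, this matrix is $\nabla_W\ell$. For a normalised first layer, $\nabla_W\ell$ is its entrywise product with $\en'(W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Let $Q:=\{w>0,\ a<0,\ b<0\}$, and put
\[
\tau:=\tfrac12\tanh1,\qquad m:=1-\tfrac12\phi(-\tau),\qquad M:=1+\tfrac12\phi(\tau).
\]
Then $m>0$ and $M-m=\frac12\log\frac{1+\cosh\tau}{2}>0$. Since $F(0,0,0)=0$ and $F(r,r,r)\to M$ as $r\to\infty$, the range of $F$ contains $[0,M)$.

On $Q$, in the notation of \eqref{eq:trap}, we have $0<u<1$ and $-\tau<s<0$. Hence $\phi(-\tau)<\phi(s)<0$ and $F<m$. Moreover, on $Q$,
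\begin{align*}
\partial_wF&=\en'(w)\big(1+\tfrac14\en(a)\en(b)\,\phi'(s)\sech^2u\big)>0,\\
\partial_aF&=\tfrac12\en'(a)\,\phi(s)<0,\\
\partial_bF&=\tfrac14\en(a)\en'(b)\,\phi'(s)\tanh u<0.
\end{align*}

Take any cost with $\gamma'(m)<0$. Both the binary cross-entropy $\gamma(z)=\log(1+e^{-z})$ and the square cost $\gamma(z)=(z-y)^2$ with $m<y<M$ qualify. By convexity, $\gamma'<0$ on $(-\infty,m]$. At a point of $Q$, the step $-\eta_t\gamma'(F)\nabla F$ is thus a positive multiple of $\nabla F$. It increases $w$ and decreases $a$ and $b$, so the next iterate lies in $Q$.

Finally, $\ell>\gamma(m)$ on $Q$. On the other hand, $F$ takes values slightly larger than $m$, at which $\gamma$ is smaller than $\gamma(m)$. Hence $\inf_Q\ell\geq\gamma(m)>\inf\ell$. For the square cost, $F$ takes the value $y$, so the minimum $0$ is attained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
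Let $\beta>0$ be a Lipschitz constant for $\nabla\gamma$. By Proposition \ref{prop:smooth}(2), some $K>0$ bounds $\|DF\|$, $\|E\|$ and the Lipschitz constant of $DF$. Put
\[
B:=4\gamma(0)+8\beta K^2+1,\qquad\eta_0:=\big(K\sqrt{2\beta B}+2\beta K^2\big)^{-1},
\]
and let $0<\eta\leq\eta_0$. For any $U\in\RB^{d_L\times N}$, convexity \eqref{eq:convex} gives
\[
\langle\nabla_W\ell,W\rangle=\langle G,F-U\rangle+\langle G,U+E\rangle\geq\ell-\gamma(U)-(\|U\|+K)\|G\|.
\]
Expanding $\|W_t-\eta\nabla_W\ell_t\|^2$ and using $\|\nabla_W\ell\|\leq K\|G\|$, we obtain
\[
\frac{\|W_t\|^2-\|W_{t+1}\|^2}{2\eta}\geq\ell_t-\gamma(U)-(\|U\|+K)\|G_t\|-\frac{\eta K^2}{2}\|G_t\|^2.
\]
The partial sums of the left-hand side are at most $\|W_0\|^2/(2\eta)$. Therefore
\begin{equation}\label{eq:key}
\liminf_{t\to\infty}\Big(\ell_t-(\|U\|+K)\|G_t\|-\frac{\eta K^2}{2}\|G_t\|^2\Big)\leq\gamma(U).
\end{equation}

First take $U=0$. From $\|G_t\|^2\leq2\beta\ell_t$ and $\eta\beta K^2\leq\frac12$ we have
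\[
K\|G_t\|\leq K\sqrt{2\beta\ell_t}\leq\tfrac14\ell_t+2\beta K^2,\qquad\frac{\eta K^2}{2}\|G_t\|^2\leq\tfrac12\ell_t.
\]
So \eqref{eq:key} gives $\liminf_t\ell_t\leq B-1$, and $\ell_T\leq B$ for some $T$.

Whenever $\ell_t\leq B$ we have $\|G_t\|\leq\sqrt{2\beta B}$, and Lemma \ref{lem:descent} gives $\ell_{t+1}\leq\ell_t-\frac\eta2\|\nabla\ell_t\|^2$. By induction this holds for all $t\geq T$. As $\ell\geq0$, the sequence $\ell_t$ converges and $\nabla\ell_t\to0$. Proposition \ref{prop:regular} then gives $G_t\to0$.

Now \eqref{eq:key} says that $\lim_t\ell_t\leq\gamma(U)$ for every $U$. Since $\ell_t\geq\inf\ell\geq\inf\gamma$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:armijo}]
The loss is continuously differentiable. At a non-critical point, \eqref{eq:descent} therefore holds strictly for all small $\eta>0$, and at a critical point it holds trivially. So $\eta_t$ is well defined and $\ell_t$ is non-increasing. If the theorem fails, there are $U$ and $\delta>0$ with $\ell_t\geq\gamma(U)+\delta$ for all $t$.

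Put $r_t:=1+\|\theta_0\|+\sum_{i<t}\|\theta_{i+1}-\theta_i\|$, so that $r_t\geq1+\|\theta_t\|$. Since $|\phi(s)|\leq|\phi(0)|+|s|$ and the branch weights are bounded, there is $C>0$ with $\|F(\theta)-U\|\leq C(1+\|\theta\|)$ for all $\theta$. By \eqref{eq:convex} and Proposition \ref{prop:regular},
\[
\|\nabla\ell_t\|\geq\sigma_0\|G_t\|\geq\alpha/r_t,\qquad\alpha:=\sigma_0\delta/C.
\]
As $r_{t+1}-r_t=\eta_t\|\nabla\ell_t\|$, inequality \eqref{eq:descent} yields
\[
\ell_t-\ell_{t+1}\geq\frac12\|\nabla\ell_t\|\,(r_{t+1}-r_t)\geq\frac\alpha2\Big(\frac{r_{t+1}}{r_t}-1\Big)\geq\frac\alpha2\log\frac{r_{t+1}}{r_t}.
\]
Summing shows that $r_t$ is bounded. Thus $\theta_t$ converges to a point $\theta_\infty$, and $\|\nabla\ell(\theta_\infty)\|\geq\alpha/\sup_tr_t>0$. Some $\eta=2^{-k}$ then satisfies \eqref{eq:descent} strictly at $\theta_\infty$, and by continuity also at $\theta_t$ for all large $t$. So $\eta_t\geq2^{-k}$ for all large $t$, and the step lengths $\eta_t\|\nabla\ell_t\|$ do not tend to zero. This contradicts the convergence of $\theta_t$.
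\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dichotomy}]
By Proposition \ref{prop:smooth}(1), $F$ is bounded and tame, so $G$ is bounded. Lemma \ref{lem:descent} then gives $\eta_0>0$ such that \eqref{eq:descent} holds everywhere for $\eta\leq\eta_0$. Hence $\ell_t$ converges and $\nabla\ell_t\to0$.

If $\|W_t\|$ does not tend to infinity, then along some subsequence $W_t$ is bounded, and so $\omega(W_t)$ is bounded away from zero. Along this subsequence, $G_t\to0$ by Proposition \ref{prop:regular}, and \eqref{eq:convex} gives $\ell_t-\gamma(U)\leq\|G_t\|\,\|F_t-U\|\to0$ for every $U$. Thus $\lim_t\ell_t=\inf\ell=\inf\gamma$.
\end{proof}

\end{document}
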